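\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\bbK{\mathbb{K}}
\def\va{\boldsymbol{a}}
\def\vc{\boldsymbol{c}}
\def\vg{\boldsymbol{g}}
\def\vh{\boldsymbol{h}}
\def\vp{\boldsymbol{p}}
\def\vq{\boldsymbol{q}}
\def\vr{\boldsymbol{r}}
\def\vs{\boldsymbol{s}}
\def\vt{\boldsymbol{t}}
\def\vx{\boldsymbol{x}}
\def\vy{\boldsymbol{y}}
\def\vz{\boldsymbol{z}}
\def\vl{\boldsymbol{\ell}}
\def\lmax{\ell^{\max}}
\def\lmin{\ell^{\min}}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}

\title{Optimizing all workload criteria at once: nonlinear loads, integer solutions, and all ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

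\begin{abstract}
Deschamps and Meunier proved that, in a linear model of fractional task assignment where the workers cannot all be equally loaded, minimizing the gap between the largest and the smallest load optimizes these two loads separately. We extend their theorem to continuous non-decreasing loads and to criteria built on the $k$ largest and the $j$ smallest loads, and we characterize the feasible sets for which this extension holds. Answering a question of theirs, we prove an integer version with a sharp threshold: the gap must be at least the largest load that one unit of work can add. This version comes with a polynomial algorithm. We also show that minimizing all pairwise differences lexicographically optimizes the upper loads and the lower loads lexicographically.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a bipartite graph $G=(U,W,E)$ in which $U$ is a set of tasks and $W$ is a non-empty set of workers, and write $\delta(v)$ for the set of edges at a vertex $v$. A point $\vx\in\bbR^E$ tells how much each worker contributes to each task, and $\vx_A$ stands for its restriction to $A\subseteq E$. Given demands $d_u\geq 0$ and vectors $\va^v\in\bbR_{>0}^{\delta(v)}$, set
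\[
X^{\va}\coloneqq\{\vx\in\bbR_{\geq 0}^E\colon \va^u\cdot\vx_{\delta(u)}=d_u\;\;\forall u\in U\}.
\]
The load of a worker $w$ is $\ell_w(\vx)\coloneqq\va^w\cdot\vx_{\delta(w)}$. The largest and the smallest loads are denoted by $\lmax(\vx)$ and $\lmin(\vx)$. Our starting point is the following result.

\begin{theorem}[Deschamps and Meunier {\cite[Theorem 1.2]{DM}}]\label{thm:DM}
If no point of $X^{\va}$ gives the same load to all workers, then each minimizer of $\lmax-\lmin$ over $X^{\va}$ is both a minimizer of $\lmax$ and a maximizer of $\lmin$.
\end{theorem}

When all coefficients are equal to $1$, the conclusion belongs to the theory of lexicographically optimal bases of polymatroids, due to Megiddo~\cite{Meg} and Fujishige~\cite{Fuj}, and to Frank and Murota~\cite{FM} for integer points. Theorem~\ref{thm:DM} needs no polymatroid, but its proof uses linearity and it concerns only two of the loads. Moreover, it fails for integer points, and Deschamps and Meunier ask whether an integer version exists~\cite[Section 5.1]{DM}. They have a second theorem that allows nonlinear maps, but in a model without non-negativity constraints, where the loads can always be equalized. We know of no later extension of Theorem~\ref{thm:DM}.

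We treat real and integer points together. Let $\bbK$ be $\bbR$ or $\bbZ$, and let $B\subseteq\bbK^E$ be a box, that is, a product of bounded closed intervals of $\bbK$. From now on, the \emph{load} of $w$ is any non-decreasing map $\ell_w\colon B\to\bbR$ depending only on $\vx_{\delta(w)}$, with the following conventions.
\begin{itemize}
\item If $\bbK=\bbR$, the loads are continuous. We set $\Delta\coloneqq0$, and $s\gg t$ means $s>t$.
\item If $\bbK=\bbZ$, we fix $\Delta>0$ such that adding $1$ to a component of $\vx$ adds at most $\Delta$ to any load, and $s\gg t$ means $s\geq t+\Delta$.
\end{itemize}
No convexity is assumed. The non-increasing and non-decreasing rearrangements of a vector $\vr$ are denoted by $\vr^{\downarrow}$ and $\vr^{\uparrow}$. With $\vl(\vx)\coloneqq(\ell_w(\vx))_{w\in W}$, the $i$th largest load is thus $\ell_i^{\downarrow}(\vx)$ and the $i$th smallest one is $\ell_i^{\uparrow}(\vx)$.

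A non-empty compact set $X\subseteq B$ is \emph{linked} if, for all $\vg\leq\vh$ in $B$ such that $X$ contains a point $\vx\geq\vg$ and a point $\vy\leq\vh$, it also contains a point $\vz$ with $\vg\leq\vz\leq\vh$. This is the classical linking property, which goes back to Mendelsohn and Dulmage~\cite{MD}; see Frank's book~\cite{Frank}. Bounded generalized polymatroids are linked, and so are the sets of integer points of the integral ones~\cite{FT}. Our main examples are the non-empty sets of the form
\[
\{\vx\in B\colon d_u^-\leq f_u(\vx)\leq d_u^+\;\;\forall u\in U\},
\]
where $f_u\colon B\to\bbR$ is non-decreasing and depends only on $\vx_{\delta(u)}$. If $\bbK=\bbR$, we require $f_u$ to be continuous. If $\bbK=\bbZ$, we require that adding $1$ to a component never takes $f_u$ from a value smaller than $d_u^-$ to a value larger than $d_u^+$. We call these sets \emph{demand sets}. They are linked (Lemma~\ref{lem:demand}). They include $X^{\va}$, and also $X^{\va}\cap\bbZ^E$ when the $d_u$ are integers and the $\va^u$, $u\in U$, are all-one vectors. Here is our main result.

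\begin{theorem}\label{thm:main}
Let $X$ be linked and let $1\leq j,k\leq|W|$. Suppose that $\ell_k^{\downarrow}\gg\ell_j^{\uparrow}$ at every point of $X$. Then, for all $\vx,\vy\in X$, there exists $\vz\in X$ such that
\[
\ell_i^{\uparrow}(\vz)\geq\ell_i^{\uparrow}(\vx)\quad\text{for all $i\leq j$}\qquad\text{and}\qquad\ell_i^{\downarrow}(\vz)\leq\ell_i^{\downarrow}(\vy)\quad\text{for all $i\leq k$.}
\]
Consequently, if $\Phi=\varphi(\ell_1^{\downarrow},\ldots,\ell_k^{\downarrow})$ and $\Psi=\psi(\ell_1^{\uparrow},\ldots,\ell_j^{\uparrow})$, with $\varphi$ and $\psi$ real-valued and non-decreasing, then each minimizer of $\Phi-\Psi$ over $X$ is both a minimizer of $\Phi$ and a maximizer of $\Psi$.
\end{theorem}

Theorem~\ref{thm:DM} is the case of $X=X^{\va}$, linear loads, and $j=k=1$. Larger values of $j$ and $k$ cover, for instance, the interquartile range, or the gap between the average loads of the top and bottom deciles.

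For $\bbK=\bbZ$ and $j=k=1$, we get an answer to the question of Deschamps and Meunier: \emph{If tasks consist of indivisible units, if a unit adds at most $\Delta$ to a load, and if the gap $\lmax-\lmin$ cannot be made smaller than $\Delta$, then every assignment with the smallest gap has the smallest maximal load and the largest minimal load.} The quantity $\Delta$ is familiar as the additive loss in rounding fractional assignments~\cite{LST,BD}, and from equitability up to one item~\cite{FSVX}. Here it appears only in the hypothesis, and the conclusion is exact. No smaller threshold works (Section~\ref{subsec:threshold}).

Linked sets form the largest class of compact sets for which Theorem~\ref{thm:main} holds.

\begin{proposition}\label{prop:converse}
Let $X\subseteq B$ be non-empty, compact, and not linked. Then there are a bipartite graph with edge set $E$ and loads such that $\lmax\gg\lmin$ at every point of $X$, while no point of $X$ both minimizes $\lmax$ and maximizes $\lmin$.
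\end{proposition}

In the real case, we can also replace the hypothesis of Theorem~\ref{thm:DM} by a necessary and sufficient condition. Set $M\coloneqq\min_X\lmax$ and $m\coloneqq\max_X\lmin$, and call $t\in\bbR$ a \emph{balanced level} if some point of $X$ gives load $t$ to every worker.

\begin{proposition}\label{prop:exact}
Let $\bbK=\bbR$ and let $X$ be linked. Then $\min_X(\lmax-\lmin)=\max(M-m,0)$, and the balanced levels are the numbers $t$ with $M\leq t\leq m$. If there is at most one balanced level, then each minimizer of $\lmax-\lmin$ both minimizes $\lmax$ and maximizes $\lmin$. Otherwise, none does.
\end{proposition}

The next two results deal with the loads of all ranks. A \emph{load vector} is an element of $\vl(X)$. Following~\cite{FM}, we say that an element $\vr$ of a set of vectors is \emph{dec-min} if $\vr^{\downarrow}$ is lexicographically minimal, and \emph{inc-max} if $\vr^{\uparrow}$ is lexicographically maximal. Such elements exist in every non-empty compact set. No hypothesis on the gap is needed to compare them.

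\begin{theorem}\label{thm:lex}
Let $X$ be linked, let $\vp$ be a dec-min load vector, and let $\vq$ be an inc-max load vector. If $\bbK=\bbR$, then $p_w\leq q_w$ for every worker $w$, and every vector between $\vp$ and $\vq$ is a load vector. If $\bbK=\bbZ$, then $p_i^{\downarrow}<q_i^{\downarrow}+\Delta$ for every $i$.
\end{theorem}

Suppose that the total load is constant on $X$. Then the theorem gives $\vp=\vq$ in the real case, and $\vp^{\downarrow}=\vq^{\downarrow}$ for integer-valued loads with $\Delta=1$. With one worker per component, we recover the known fact that dec-min and inc-max elements coincide on bounded base polyhedra~\cite{Fuj} and on bounded M-convex sets~\cite{FM}.

In general $\vp$ and $\vq$ differ. Yet, under the hypothesis of Theorem~\ref{thm:main} for $j=k=1$, a solution that minimizes the largest difference between two loads, then the second largest one, and so on, has the upper loads of $\vp$ and the lower loads of $\vq$. Let $D(\vx)$ be the vector of the numbers $|\ell_w(\vx)-\ell_{w'}(\vx)|$, indexed by the pairs $\{w,w'\}$ of distinct workers.

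\begin{theorem}\label{thm:diff}
Let $X$, $\vp$, and $\vq$ be as in Theorem~\ref{thm:lex}, and suppose that $\lmax\gg\lmin$ at every point of $X$. Set $\mu\coloneqq(M+m)/2$. If $\vx^*\in X$ is such that $D(\vx^*)$ is dec-min in $D(X)$, then, for every $i$,
\[
\max\big(\ell_i^{\downarrow}(\vx^*),\mu+\tfrac\Delta2\big)=\max\big(p_i^{\downarrow},\mu+\tfrac\Delta2\big)
\quad\text{and}\quad
\min\big(\ell_i^{\downarrow}(\vx^*),\mu-\tfrac\Delta2\big)=\min\big(q_i^{\downarrow},\mu-\tfrac\Delta2\big).
\]
\end{theorem}

When $\bbK=\bbR$, this determines the load of every rank: $\ell_i^{\downarrow}(\vx^*)$ is the point of $[p_i^{\downarrow},q_i^{\downarrow}]$ closest to $\mu$. Even in the linear model, Theorem~\ref{thm:DM} gives only the first and the last of these values.

Our last theorem is algorithmic. For integer points, minimizing $\lmax$ contains makespan minimization on unrelated machines, which is NP-hard~\cite{LST}. Combining two given solutions, however, takes polynomial time, even when the data are written in binary.

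\begin{theorem}\label{thm:algo}
Let $\bbK=\bbZ$ and let $X$ be a demand set. Under the hypothesis of Theorem~\ref{thm:main}, a point $\vz$ as in that theorem can be computed from $\vx$ and $\vy$ in polynomial time, with $O(|E|(|U|+|W|)\log^2K)$ evaluations of the maps $f_u$ and $\ell_w$, where $K\coloneqq2+\|\vx-\vy\|_\infty$.
\end{theorem}

In particular, if the gap cannot be made smaller than $\Delta$, then any approximation algorithm for $\lmax$ and any approximation algorithm for $\lmin$ can be combined into a single one that keeps both guarantees.

Section~\ref{sec:ex} shows the limits of these statements. Theorem~\ref{thm:main} and the two propositions are proved in Section~\ref{sec:main}, Theorems~\ref{thm:lex} and~\ref{thm:diff} in Section~\ref{sec:lex}, and Theorem~\ref{thm:algo} in Section~\ref{sec:algo}. Section~\ref{sec:concl} returns to the other questions of~\cite{DM}, with an integer version of their second theorem and a use of the Poincar\'e--Miranda theorem.

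\section{Counter-examples to stronger statements}\label{sec:ex}

All examples of this section are in the linear model, with $X=X^{\va}$ or $X=X^{\va}\cap\bbZ^E$. The coefficients that are not specified are equal to $1$. A \emph{private} task is a task adjacent to a single worker.

\subsection{The threshold of the integer version cannot be lowered}\label{subsec:threshold}
Let $0<\eta<\Delta/2$. Take two workers and two tasks of demand $1$. The task $u_1$ is private to $w_1$, and $u_2$ is adjacent to both workers. Set
\[
a^{w_1}_{u_1w_1}=\eta,\qquad a^{w_1}_{u_2w_1}=\Delta-2\eta,\qquad a^{w_2}_{u_2w_2}=\Delta.
\]
The two integer solutions have load vectors $(\Delta-\eta,0)$ and $(\eta,\Delta)$. Both have gap $\Delta-\eta$. Only the first one minimizes $\lmax$, and only the second one maximizes $\lmin$.

\subsection{There is no threshold for integer points with arbitrary task coefficients}\label{subsec:knapsack}
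Take three workers and a task $u$ with the constraint $2x_{uw_1}+3x_{uw_2}+5x_{uw_3}=5$, whose non-negative integer solutions are $(1,1,0)$ and $(0,0,1)$. For an integer $N\geq1$, give $w_1$ a private task of demand $2N$ and $w_3$ a private task of demand $N$. The load vectors are $(2N+1,1,N)$ and $(2N,0,N+1)$. We have $\Delta=1$ and both gaps are equal to $2N$, but no solution is optimal for both $\lmax$ and $\lmin$.

The condition on the steps of $f_u$ in the definition of a demand set can therefore not be dropped. For positive integer coefficients and integer bounds $d_u^{\pm}$, it holds as soon as $d_u^+-d_u^-\geq\max_ea^u_e-1$.

\subsection{The optimal solutions in Theorem~\ref{thm:main} depend on the criteria}
On a bounded generalized polymatroid, a single vector minimizes the sum of the $k$ largest components for all $k$~\cite{Tamir}. This does not extend to our setting. Take a task $u$ of demand $6$ adjacent to $w_1$ and $w_2$, with $a^{w_2}_{uw_2}=2$. Give each of these two workers a private task of demand $1$, and add an isolated worker. For $\bbK=\bbR$, the load vectors are $(1+t,13-2t,0)$ with $t\in[0,6]$, and the hypothesis of Theorem~\ref{thm:main} holds with $k=2$ and $j=1$. The largest load is minimal only for $t=4$, and the sum of the two largest loads only for $t=6$.

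\subsection{The truncations in Theorem~\ref{thm:diff} are needed}
Take two tasks $u_1,u_2$ of demand $1$, both adjacent to $w_1$ and $w_2$, with $a^{w_1}_{u_2w_1}=a^{w_2}_{u_1w_2}=2$. Add a worker $w_3$ with a private task of demand $3$, and an isolated worker $w_4$. For $\bbK=\bbR$, the load vectors are
\[
(2+s-2t,\;2+t-2s,\;3,\;0),\qquad s,t\in[0,1].
\]
The gap is always $3$, and we have $\vp=(1,1,3,0)$ and $\vq=(2,2,3,0)$. By Theorem~\ref{thm:diff}, the load vector of $\vx^*$ is $(\frac32,\frac32,3,0)$, which is neither dec-min nor inc-max.

This point also minimizes $\ell_2^{\downarrow}-\ell_2^{\uparrow}$ without minimizing $\ell_2^{\downarrow}$ or maximizing $\ell_2^{\uparrow}$. Hence the hypothesis of Theorem~\ref{thm:main} cannot be replaced by $\lmax\gg\lmin$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first check that demand sets are linked. We then prove a lemma that merges two solutions, on which the rest of the paper relies. Theorem~\ref{thm:main} follows, and the section ends with the proofs of Propositions~\ref{prop:converse} and~\ref{prop:exact}.

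Minima and maxima of vectors are taken componentwise, a number being identified with a constant vector, and $t^+\coloneqq\max(t,0)$. We often use that $\vr\leq\vs$ implies $\vr^{\downarrow}\leq\vs^{\downarrow}$, and that sorting commutes with $\min(\cdot,t)$ and $\max(\cdot,t)$.

\begin{lemma}\label{lem:demand}
Every demand set is linked.
\end{lemma}

\begin{proof}
A demand set $X$ is compact. Let $\vg\leq\vh$ in $B$, and let $\vx,\vy\in X$ satisfy $\vx\geq\vg$ and $\vy\leq\vh$. The sets $\delta(u)$ partition $E$, so we can choose $\vz_{\delta(u)}$ for each task $u$ separately. We have $f_u(\vg)\leq f_u(\vx)\leq d_u^+$ and $f_u(\vh)\geq f_u(\vy)\geq d_u^-$. Move from $\vg_{\delta(u)}$ to $\vh_{\delta(u)}$, along the segment if $\bbK=\bbR$, and by adding $1$ to one component at a time if $\bbK=\bbZ$. Let $\vz_{\delta(u)}$ be the first point at which $f_u\geq d_u^-$. If it is the starting point, then $f_u\leq d_u^+$ there. Otherwise, the same inequality holds by continuity or by the condition on the steps of $f_u$.
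\end{proof}

In the next proof, as is usual in exchange arguments, we choose a solution as close as possible to a given one.

\begin{lemma}\label{lem:merge}
Let $X$ be linked, let $\vx,\vy\in X$, and let $\vc\in\bbR^W$. Then there exists $\vz\in X$ such that, for every $w\in W$,
\begin{itemize}
\item[(i)] $\ell_w(\vz)\geq\min(\ell_w(\vx),c_w)$,
\item[(ii)] if $\ell_w(\vz)\gg c_w$, then $\ell_w(\vz)\leq\ell_w(\vy)$.
\end{itemize}
In particular,
\begin{equation}\label{eq:merge}
\min(\vl(\vx),\vc)\leq\vl(\vz)\leq\max(\vl(\vy),\vc+\Delta).
\end{equation}
\end{lemma}

\begin{proof}
The points of $X$ that satisfy (i) for all workers form a compact set containing $\vx$. In this set, choose $\vz$ minimizing
\[
\pi(\vz)\coloneqq\sum_{e\in E}(z_e-y_e)^+ .
\]
Suppose that (ii) fails for some $w$, so that $\ell_w(\vz)\gg c_w$ and $\ell_w(\vz)>\ell_w(\vy)$. By monotonicity, some edge $e\in\delta(w)$ satisfies $z_e>y_e$. Let $\vg\in B$ be obtained from $\vz$ by subtracting from $z_e$ a number $\eta\in(0,z_e-y_e]$ such that $\ell_w(\vg)\geq c_w$. If $\bbK=\bbR$, any small enough $\eta$ is suitable, by continuity. If $\bbK=\bbZ$, we take $\eta=1$, which gives $\ell_w(\vg)\geq\ell_w(\vz)-\Delta\geq c_w$. The other workers have the same loads at $\vg$ as at $\vz$. Hence $\vg$ satisfies (i) for all workers, although it need not belong to $X$.

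Set $\vh\coloneqq\max(\vg,\vy)\in B$. Since $\vg\leq\vh$, $\vz\geq\vg$, and $\vy\leq\vh$, there exists $\vz'\in X$ with $\vg\leq\vz'\leq\vh$. From $\vz'\geq\vg$, we get that $\vz'$ satisfies (i) for all workers. From $\vz'\leq\vh$, we get $\pi(\vz')\leq\pi(\vh)=\pi(\vz)-\eta$. This contradicts the choice of $\vz$.

Finally, if $\ell_w(\vz)\gg c_w$ does not hold, then $\ell_w(\vz)\leq c_w+\Delta$. This gives~\eqref{eq:merge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $t\coloneqq\ell_j^{\uparrow}(\vx)$, and let $\vz$ be given by Lemma~\ref{lem:merge} with $c_w=t$ for all $w$. By (i), for $i\leq j$ we have
\[
\ell_i^{\uparrow}(\vz)\geq\min(\ell_i^{\uparrow}(\vx),t)=\ell_i^{\uparrow}(\vx).
\]
The hypothesis, applied to $\vz$, now gives $\ell_k^{\downarrow}(\vz)\gg\ell_j^{\uparrow}(\vz)\geq t$. Let $i\leq k$. At least $i$ workers $w$ satisfy $\ell_w(\vz)\geq\ell_i^{\downarrow}(\vz)$. For each of them we have $\ell_w(\vz)\gg t$, and thus $\ell_w(\vy)\geq\ell_w(\vz)\geq\ell_i^{\downarrow}(\vz)$ by (ii). Therefore $\ell_i^{\downarrow}(\vy)\geq\ell_i^{\downarrow}(\vz)$, which proves the first assertion.

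Let $\vx^*$ be a minimizer of $\Phi-\Psi$. For all $\vx,\vy\in X$, the point $\vz$ just constructed satisfies
\[
\Phi(\vx^*)-\Psi(\vx^*)\leq\Phi(\vz)-\Psi(\vz)\leq\Phi(\vy)-\Psi(\vx).
\]
Taking $\vx=\vx^*$ shows that $\vx^*$ minimizes $\Phi$, and taking $\vy=\vx^*$ shows that it maximizes $\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
There are $\vg\leq\vh$ in $B$ and $\vx,\vy\in X$ with $\vx\geq\vg$ and $\vy\leq\vh$, such that no point of $X$ lies between $\vg$ and $\vh$. Take a single task, join it by each edge $e$ to a different worker $w_e$, and add an isolated worker whose load is $0$. Set
\[
\ell_{w_e}(\vz)\coloneqq(z_e-h_e)^+-(g_e-z_e)^+ .
\]
If $\bbK=\bbZ$, these loads are integers and we take $\Delta=1$. At every point of $X$, some load is zero and some load is not, so that $\lmax\gg\lmin$. On the other hand, $\lmin(\vx)=0$ and $\lmax(\vy)=0$. A point optimal for both criteria would thus have all its loads equal to zero, which is impossible.
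\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Choose $\vx,\vy\in X$ with $\lmin(\vx)=m$ and $\lmax(\vy)=M$. For $t\leq m$, Lemma~\ref{lem:merge} with $\vc=t$ gives a point of $X$ whose loads all lie in $[t,\max(M,t)]$. For $t=m$, its gap is at most $\max(M-m,0)$, and no point has a smaller gap. For $M\leq t\leq m$, all its loads are equal to $t$. Conversely, a balanced level $t$ satisfies $M\leq t\leq m$ by definition of $M$ and $m$.

There is thus at most one balanced level if and only if $M\geq m$. In that case, a minimizer of the gap satisfies $\lmax-\lmin=M-m$, $\lmax\geq M$, and $\lmin\leq m$, so both inequalities are equalities. If $M<m$, no point satisfies both $\lmax=M$ and $\lmin=m$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lex} and~\ref{thm:diff}}\label{sec:lex}

Both proofs merge an inc-max solution with a dec-min one. Throughout the section, Lemma~\ref{lem:merge} is applied to points $\vx,\vy\in X$ with $\vl(\vx)=\vq$ and $\vl(\vy)=\vp$. The following lemma shows that the merged solution keeps the large components of $\vp$ and the small components of $\vq$.

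\begin{lemma}\label{lem:rigid}
Let $\vr$ be a load vector and let $t\in\bbR$. If $\vr\leq\max(\vp,t)$, then $\max(\vr,t)=\max(\vp,t)$. If $\vr\geq\min(\vq,t)$, then $\min(\vr,t)=\min(\vq,t)$.
\end{lemma}

\begin{proof}
Suppose that the first assertion fails. Then some worker $w$ satisfies $p_w>t$ and $r_w<p_w$. Let $\theta$ be the largest value of $p_w$ among such workers. If $p_w>\theta$, then $r_w=p_w$. If $p_w<\theta$, then $r_w\leq\max(p_w,t)<\theta$. If $p_w=\theta$, then $r_w\leq\theta$, and this inequality is strict at least once. So $\vr$ and $\vp$ have the same components larger than $\theta$, and $\vr$ has fewer components equal to $\theta$. This is impossible since $\vp$ is dec-min. The second assertion is obtained by applying the same argument to $-\vq$, which is dec-min in $-\vl(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lex}]
\emph{Real case.} Suppose that $q_w<t<p_w$ for some worker $w$ and some $t\in\bbR$. Lemma~\ref{lem:merge} gives a load vector $\vr$ with $\min(\vq,t)\leq\vr\leq\max(\vp,t)$. By Lemma~\ref{lem:rigid}, we have both $r_w=p_w$ and $r_w=q_w$, a contradiction. Hence $\vp\leq\vq$. If $\vp\leq\vc\leq\vq$, then~\eqref{eq:merge} reads $\vc\leq\vl(\vz)\leq\vc$, so $\vc$ is a load vector.

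\smallskip

\emph{Integer case.} Fix $i$, set $t\coloneqq q_i^{\downarrow}$, and suppose that $p_i^{\downarrow}\geq t+\Delta$. Let $\vr$ be the load vector given by Lemma~\ref{lem:merge} with $\vc=t$. Choose $t'<t+\Delta$ such that no component of $\vr$ lies in the open interval $(t',t+\Delta)$. By (ii), we have $\vr\leq\max(\vp,t')$, and Lemma~\ref{lem:rigid} then yields $r_i^{\downarrow}=p_i^{\downarrow}>q_i^{\downarrow}$. By (i), we have $r_{i'}^{\downarrow}\geq\min(q_{i'}^{\downarrow},t)=q_{i'}^{\downarrow}$ for all $i'>i$. Thus $\vr^{\uparrow}$ is lexicographically larger than $\vq^{\uparrow}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
The largest component of $D$ is $\lmax-\lmin$. By Theorem~\ref{thm:main}, we have therefore $\lmax(\vx^*)=M$ and $\lmin(\vx^*)=m$, and in particular $M-m\geq\Delta$. Subtracting $\mu$ from every load, we may assume that $\mu=0$. With $\varepsilon\coloneqq\Delta/2$, we then have $M=-m\geq\varepsilon$.

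Let $\vr$ be the load vector given by Lemma~\ref{lem:merge} with $\vc=-\varepsilon$. It satisfies $\min(\vq,-\varepsilon)\leq\vr\leq\max(\vp,\varepsilon)$. Its components thus lie in $[-M,M]$, and Lemma~\ref{lem:rigid} gives
\begin{equation}\label{eq:r}
\max(\vr,\varepsilon)=\max(\vp,\varepsilon)\qquad\text{and}\qquad\min(\vr,-\varepsilon)=\min(\vq,-\varepsilon).
\end{equation}
Set $n\coloneqq|W|$, and write $r_1\geq\cdots\geq r_n$ for the components of $\vr$ and $s_1\geq\cdots\geq s_n$ for those of $\vl(\vx^*)$. Let $I\coloneqq\{i\colon r_i\neq s_i\}$. If $r_i$ and $s_i$ lie in $[-\varepsilon,\varepsilon]$ for all $i\in I$, then the theorem follows from~\eqref{eq:r}. Assume therefore that $I$ is non-empty and that
\[
\rho\coloneqq\max_{i\in I}\max(|r_i|,|s_i|)>\varepsilon.
\]

\smallskip

\emph{We have $|r_i|<\rho$ for all $i\in I$.} Suppose that $r_i=\rho$ for some $i\in I$, and let $h\coloneqq\min I$. Then $r_h=\rho$ and $s_h<r_h$. Since $\rho>\varepsilon$, the first equality in~\eqref{eq:r} shows that $r_1,\ldots,r_h$ are the first $h$ components of $\vp^{\downarrow}$. Hence $(s_1,\ldots,s_n)$ is lexicographically smaller than $\vp^{\downarrow}$, which is impossible. Suppose now that $r_i=-\rho$ for some $i\in I$, and let $h\coloneqq\max I$. Then $r_h=-\rho<s_h$, and $r_n,\ldots,r_h$ are the first components of $\vq^{\uparrow}$. Hence $(s_n,\ldots,s_1)$ is lexicographically larger than $\vq^{\uparrow}$, which is impossible as well.

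\smallskip

\emph{Comparison of the differences.} By the previous step, some $i\in I$ satisfies $|s_i|=\rho$. Since $s_1=M$ and $s_n=-M$, the largest value $\theta$ of $|s_i-s_{i'}|$ over the pairs $\{i,i'\}$ meeting $I$ is at least $M+\rho$. For every such pair, the previous step gives $|r_i-r_{i'}|<M+\rho\leq\theta$. For all other pairs, $|r_i-r_{i'}|=|s_i-s_{i'}|$. So $\vr$ and $\vl(\vx^*)$ have the same differences larger than $\theta$, and $\vr$ has fewer differences equal to $\theta$. This contradicts the assumption that $D(\vx^*)$ is dec-min.
\end{proof}

\section{Proof of Theorem~\ref{thm:algo}}\label{sec:algo}

The proof of Lemma~\ref{lem:merge} moves from $\vx$ towards $\vy$ one unit at a time, which may take exponentially many steps. To go faster, we view this motion as a flow in a directed graph, and we handle a whole cycle at once. Augmenting along cycles is also how algorithms for stable allocations are accelerated; see, e.g., Dean and Munshi~\cite{DeanMunshi}. As our maps are nonlinear, the amount sent around a cycle is found here as a fixed point.

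\begin{lemma}\label{lem:flow}
Let $(V,A)$ be a directed graph without loops, with positive integer capacities $\kappa_a\leq K$, where $K\geq2$. For each $v\in V$, let $\sigma_v\colon\prod_{a\in A}\{0,\ldots,\kappa_a\}\to\{-1,0,1\}$ be a map such that
\begin{itemize}
\item[(a)] $\sigma_v(\vs)$ is non-decreasing in $s_a$ if $a$ enters $v$, non-increasing in $s_a$ if $a$ leaves $v$, and independent of $s_a$ otherwise,
\item[(b)] changing a component of $\vs$ by $1$ changes $\sigma_v(\vs)$ by at most $1$,
\item[(c)] $\sigma_v(\boldsymbol{0})\geq0\geq\sigma_v(\boldsymbol{\kappa})$.
\end{itemize}
Then a common zero of the $\sigma_v$ can be found in polynomial time, with $O(|A||V|\log^2K)$ evaluations.
\end{lemma}

\begin{proof}
We start from $\vs=\boldsymbol{0}$, we only increase its components, and we maintain the invariant that $\sigma_v(\vs)\geq0$ for all $v$. An arc $a$ is \emph{saturated} if $s_a=\kappa_a$. By (a), (c), and the invariant, a vertex $v$ whose leaving arcs are all saturated satisfies $\sigma_v(\vs)=0$. In particular, we are done if all arcs are saturated. Otherwise, we run the following phase.

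Every vertex $v$ having a non-saturated leaving arc selects one, denoted by $a(v)$. Such a vertex is \emph{settled} if $\sigma_v(\vs)=0$ or if $a(v)$ is saturated. To \emph{discharge} $v$ is to give $s_{a(v)}$ the smallest value, not smaller than its current one, for which $\sigma_v\leq0$, or the value $\kappa_{a(v)}$ if there is none. By binary search, this takes $O(\log K)$ evaluations. If $\sigma_v\geq0$ beforehand, then (b) shows that $\sigma_v\geq0$ afterwards and that $v$ is settled. By (a), no other $\sigma_{v'}$ decreases.

The selected arcs form a graph with out-degrees at most one. Its directed cycles are vertex-disjoint, and no selected arc leaves any of them.

\smallskip

\emph{Vertices outside the cycles.} We first discharge the vertices that have selected an arc and lie on no cycle, in a topological order of the selected arcs.

\smallskip

\emph{Cycles.} We then treat the cycles one by one. Consider a cycle $v_1,\ldots,v_h$, and set $a_i\coloneqq a(v_i)$ and $a_0\coloneqq a_h$, so that $a_{i-1}$ enters $v_i$. For $t_0\in T\coloneqq\{s_{a_h},\ldots,\kappa_{a_h}\}$, define $t_1,\ldots,t_h$ successively: $t_i$ is the value that $a_i$ would receive if we discharged $v_i$, starting from the current vector $\vs$ with $s_{a_{i-1}}$ replaced by $t_{i-1}$. By (a), the number $t_i$ is a non-decreasing function of $t_{i-1}$. Hence $\gamma\colon t_0\mapsto t_h$ is a non-decreasing map from $T$ to itself.

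A fixed point of $\gamma$ is found by bisection. Indeed, suppose that $\gamma$ maps an interval of integers to itself, and let $t$ be a middle element of this interval. If $\gamma(t)>t$, then the part of the interval above $t$ is non-empty and mapped to itself. If $\gamma(t)<t$, then the same holds for the part below $t$. The search takes $O(h\log^2K)$ evaluations in total.

Take for $t_0$ such a fixed point, and set $s_{a_i}\coloneqq t_i$ for $i=1,\ldots,h$. As $t_0=t_h$, the arcs incident to $v_i$ now carry exactly the values they had at the end of the discharge defining $t_i$. At the beginning of that discharge, we had $\sigma_{v_i}\geq0$, by the invariant and by (a). So $\sigma_{v_i}(\vs)\geq0$ and $v_i$ is settled. The vertices outside the cycle are not affected.

\smallskip

\emph{Number of phases.} Once a vertex has been treated, no arc incident to it changes during the rest of the phase. At the end of the phase, all vertices that have selected an arc are therefore settled. Thus either $\sigma_v(\vs)=0$ for all $v\in V$, or a new arc is saturated. There are at most $|A|$ phases, each using $O(|V|\log^2K)$ evaluations.
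\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By the proof of Theorem~\ref{thm:main}, it suffices to compute a point $\vz\in X$ satisfying (i) and (ii) of Lemma~\ref{lem:merge}, for $\vc=\ell_j^{\uparrow}(\vx)$. Let $V\coloneqq U\cup W$. Orient each edge $e=uw$ from $w$ to $u$ if $x_e>y_e$, and from $u$ to $w$ if $x_e<y_e$, and give it the capacity $\kappa_e\coloneqq|x_e-y_e|$. The other edges are discarded. Given $\vs$, let $\vz(\vs)\in B$ be obtained from $\vx$ by moving $x_e$ by $s_e$ units towards $y_e$, for every arc $e$. Set
\[
\sigma_u(\vs)\coloneqq\begin{cases}1&\text{if $f_u<d_u^-$,}\\-1&\text{if $f_u>d_u^+$,}\\0&\text{otherwise,}\end{cases}
\qquad
\sigma_w(\vs)\coloneqq\begin{cases}1&\text{if $\ell_w\geq c_w+\Delta$ and $\ell_w>\ell_w(\vy)$,}\\-1&\text{if $\ell_w<\min(\ell_w(\vx),c_w)$,}\\0&\text{otherwise,}\end{cases}
\]
where the maps written without an argument are evaluated at $\vz(\vs)$.

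Increasing $s_e$ decreases $z_e$ if $e$ leaves a worker, and increases $z_e$ if $e$ leaves a task. This gives (a). Property (b) follows from the condition on the steps of $f_u$ and from the definition of $\Delta$. Property (c) holds because $\vz(\boldsymbol{0})=\vx$ and $\vz(\boldsymbol{\kappa})=\vy$. At a common zero $\vs$, given by Lemma~\ref{lem:flow}, the point $\vz(\vs)$ belongs to $X$ and satisfies (i) and (ii).
\end{proof}

\section{Concluding remarks}\label{sec:concl}

\subsection{Integer points without sign constraints}
The second theorem of Deschamps and Meunier~\cite[Theorem 1.3]{DM} concerns a connected graph, real variables without bounds, and maps that are increasing bijections of $\bbR$ in each variable. It states that unequal loads can always be equalized at an intermediate level. They ask for an integer version of this theorem too, and Lemma~\ref{lem:merge} provides one. The use of a spanning tree below is taken from their proof.

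\begin{proposition}
Let $G$ be connected. Consider loads $\ell_w$ and a demand set $X$ as in Section~\ref{sec:intro}, but with $B$ replaced by $\bbZ^E$. Suppose that the map attached to each vertex $v$ tends to $\pm\infty$ when any one component of $\vx_{\delta(v)}$ tends to $\pm\infty$, the others being fixed. Then, for every $\vx\in X$, there exists $\vz\in X$ such that
\[
\lmin(\vx)\leq\lmin(\vz)\leq\lmax(\vz)\leq\lmax(\vx)\qquad\text{and}\qquad\lmax(\vz)-\lmin(\vz)\leq\Delta.
\]
\end{proposition}

\begin{proof}
We may assume that the real interval $J\coloneqq[\lmin(\vx),\lmax(\vx)-\Delta]$ is non-empty, since otherwise $\vz=\vx$ is suitable. Root a spanning tree of $G$ at a worker $w_0$. For $t\in J$, define $\vx^t$ as follows. It agrees with $\vx$ outside the tree. Proceeding from the leaves to the root, give the edge between a vertex $v\neq w_0$ and its parent the smallest integer value for which $f_v\geq d_v^-$ if $v\in U$, and for which $\ell_v\geq t$ if $v\in W$. Then $\vx^t\in X$, and all its loads, except possibly that of $w_0$, lie in $[t,t+\Delta]$. Since $J$ is bounded, an induction from the leaves shows that each component of $\vx^t$ takes finitely many values as $t$ ranges over $J$. So $F\coloneqq\{\vx\}\cup\{\vx^t\colon t\in J\}$ is finite.

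The sets $\{t\in J\colon\max_F\lmin\geq t\}$ and $\{t\in J\colon\min_F\lmax\leq t+\Delta\}$ are closed. Each contains an endpoint of $J$, because $\vx\in F$. They cover $J$, because $t$ lies in the first one if $\ell_{w_0}(\vx^t)\geq t$, and in the second one otherwise. Hence they have a common point $t$. Apply Lemmas~\ref{lem:demand} and~\ref{lem:merge} in a box containing $F$, with $\vc=t$, to a maximizer of $\lmin$ and a minimizer of $\lmax$ over $F$. We get a point of $X$ whose loads all lie in $[t,t+\Delta]$.
\end{proof}

The bound $\Delta$ is attained by a task of demand $1$ shared by two workers with loads $\Delta x_{uw_1}$ and $\Delta x_{uw_2}$.

\subsection{The Poincar\'e--Miranda theorem}
Deschamps and Meunier~\cite[Section 5.2]{DM} ask how their work relates to standard results from topology, and mention the Poincar\'e--Miranda theorem~\cite{Mir} as a possible way to relax monotonicity. That theorem states that continuous maps $F_1,\ldots,F_N\colon[0,1]^N\to\bbR$ have a common zero if each $F_i$ is non-negative on one of the faces $t_i=0$ and $t_i=1$, and non-positive on the other one. It does give a version of Lemma~\ref{lem:merge} in which the maps need not be monotone and may depend on all components.

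\begin{proposition}\label{prop:PM}
Let $\vx$ and $\vy$ be points of a box $B\subseteq\bbR^E$. For $v\in U\cup W$, let $f_v\colon B\to\bbR$ be continuous and let $d_v^-\leq d_v^+$. Suppose that, for all $\vz\in B$, $w\in W$, and $u\in U$,
\begin{align*}
\vz_{\delta(w)}\geq\vx_{\delta(w)}&\implies f_w(\vz)\geq d_w^-, & \vz_{\delta(w)}\leq\vy_{\delta(w)}&\implies f_w(\vz)\leq d_w^+,\\
\vz_{\delta(u)}\leq\vx_{\delta(u)}&\implies f_u(\vz)\leq d_u^+, & \vz_{\delta(u)}\geq\vy_{\delta(u)}&\implies f_u(\vz)\geq d_u^-.
\end{align*}
Then there exists $\vz\in B$ such that $d_v^-\leq f_v(\vz)\leq d_v^+$ for all $v\in U\cup W$.
\end{proposition}

\begin{proof}
For $\vt\in[0,1]^{U\cup W}$ and $e=uw$, set $z_e(\vt)\coloneqq(1-t_v)x_e+t_vy_e$, where $v=w$ if $x_e>y_e$, and $v=u$ otherwise. The premises of the four implications hold for $\vz(\vt)$ when $t_w=0$, $t_w=1$, $t_u=0$, and $t_u=1$, respectively. The Poincar\'e--Miranda theorem therefore applies to the maps
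\[
F_v(\vt)\coloneqq\max\big(f_v(\vz(\vt))-d_v^+,0\big)-\max\big(d_v^--f_v(\vz(\vt)),0\big).
\]
At a common zero $\vt$, the point $\vz(\vt)$ is as required.
\end{proof}

For real demand sets, Lemma~\ref{lem:merge} is the case $f_w=\ell_w$, $d_w^-=\min(\ell_w(\vx),c_w)$, and $d_w^+=\max(\ell_w(\vy),c_w)$. Theorem~\ref{thm:DM} is thus a consequence of the Poincar\'e--Miranda theorem. We do not claim a non-monotone version of~\cite[Theorem 1.3]{DM} itself.

\subsection{Open questions}
Proposition~\ref{prop:converse} shows that an integer set that is not linked cannot satisfy Theorem~\ref{thm:main} with the threshold $\Delta$ for all graphs and loads. In Section~\ref{subsec:knapsack}, no threshold works at all. Which integer task constraints admit a larger threshold, independent of the number of tasks and workers? It would also be interesting to know whether Theorem~\ref{thm:algo} extends to all linked subsets of $\bbZ^E$, given an oracle that returns a point of $X$ in a prescribed box whenever there is one.

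\end{document}
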